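# Convergence of linesearch methods with conjugate directions for subanalytic functions under a sufficiently strict Armijo test

Claude

*Autonomous unpublished manuscript*

**Abstract** Noll and Rondepierre proved that backtracking along gradient oriented directions converges to a single critical point for $C^1$ Kurdyka-Łojasiewicz objectives with a bounded level set. We also admit conjugate directions of Dai–Yuan type, which may become asymptotically orthogonal to the gradient. For a subanalytic $C^1$ objective with a bounded level set and a $\nu$-Hölder gradient, the iterates have finite length and converge to a critical point, provided the Armijo constant used along badly oriented directions exceeds $1/(1+\nu)$. No restarts are needed, the Łojasiewicz exponent is arbitrary, and the steplength may be memorized. With a Wolfe curvature parameter $\sigma$ the threshold drops to $(1+\sigma)/(2+2\nu)$. For $\nu=1$ neither threshold can be lowered without losing finite length.

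**Key words:** Nonlinear optimization, linesearch, Kurdyka-Łojasiewicz inequality, conjugate gradient method, memorized steplength, Lipschitz stratification.

## 1 Introduction

Proofs that a linesearch method converges to a single point usually assume that the angle between the search direction and the negative gradient stays away from $\pi/2$. Absil *et al.* [1] treated analytic objectives in this way. Noll and Rondepierre [13, Theorem 1] covered backtracking for $C^1$ functions satisfying the Kurdyka-Łojasiewicz (KL) condition, and memorized steplengths in the $C^{1,1}$ case [13, Theorem 2]. Other work includes nonsmooth objectives [4, 12], nonmonotone tests [17] and rescaled directions [2]. These analyses tie each step to the gradient by an angle, strong descent or relative error condition.

Classical conjugate gradient methods have no such safeguard, and their directions can stay badly oriented [16]. For the unrestarted Fletcher–Reeves and Dai–Yuan methods, the standard nonconvex theory gives only $\liminf\|\nabla f(x^j)\|=0$, see [3, 5, 9]. We know of no published proof that their iterates converge, even for general polynomials with bounded level sets.

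Here every iteration may use either a gradient oriented direction or a conjugate direction with parameter between $0$ and the Dai–Yuan value. Assuming a bounded level set, our main result, Theorem 2, gives finite length and convergence to a critical point in two cases.

- The objective is $C^1$ and subanalytic, and the Armijo test is strict enough along badly oriented directions. For analytic objectives any constant above $1/2$ suffices.
- The objective is any $C^1$ KL function, and the conjugate directions are damped or regularly restarted. This case contains [13, Theorem 1].

The first case is the main contribution. In it the cosines of the angles can tend to zero, and the strong descent condition of [1] can fail.

Section 2 proves a form of the Łojasiewicz inequality suited to this situation. Section 3 contains the main theorem, and Section 4 extends it to memorized steplengths. Section 5 treats Wolfe steps, and Section 6 shows that for Lipschitz gradients the Dai–Yuan thresholds are sharp for finite length.

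## 2 The Kurdyka-Łojasiewicz condition and a Lipschitz variant

Throughout, $f:\mathbb R^n\to\mathbb R$ is of class $C^1$, norms are Euclidean, and $\mathbb B$ is the closed unit ball.

**Definition 1.** The function $f$ satisfies the KL condition if for every $\bar x$ there are a neighborhood $U$, a number $\eta>0$ and a continuous concave $\varphi:[0,\eta]\to[0,\infty)$ with $\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
$$\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1\qquad\text{if } x\in U,\ 0<f(x)-f(\bar x)<\eta. \tag{1}$$

By [13, Lemma 1], one choice of $U,\eta,\varphi$ serves all points of a compact set on which $f$ is constant.

We call $f$ subanalytic if its graph is. Analytic and semialgebraic functions are examples. Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$, about which we use the following standard facts [7].

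- First-order formulas preserve definability, and definable choice holds.
- The number of connected components is bounded in a definable family.
- Definable functions of one variable have convergent Puiseux expansions at $0^+$.
- Continuous definable maps on compact sets are Hölder continuous.

In particular, if $f$ is subanalytic, then on each compact set $\nabla f$ is $\nu$-Hölder for some $\nu\in(0,1]$.

The next theorem supplies an ascent field with a prescribed Lipschitz constant. That constant determines all our thresholds.

**Theorem 1.** *Let $f$ be subanalytic, let $K$ be compact and subanalytic, and let $\nabla f$ be $\nu$-Hölder on $K$, where $0<\nu\le1$. Fix $\bar f\in\mathbb R$ and $\Lambda>1/(1+\nu)$. There is $a\in(0,1)$ such that for every sufficiently small $\varepsilon>0$ there is a $\Lambda$-Lipschitz map $X:\mathbb R^n\to\varepsilon^a\mathbb B$ with*
$$\nabla f(x)^\top X(x)\ge\varepsilon\qquad\text{on }K_\varepsilon:=\{x\in K:\varepsilon\le f(x)-\bar f\le2\varepsilon\}.$$

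The proof occupies the rest of this section and uses two published theorems. The first is the existence of Lipschitz stratifications in the sense of Mostowski [10], due to Parusiński [15] and stated in the equivalent form of [14, Proposition 1.5].

**(S)** *A compact subanalytic set $W$ has a filtration $\emptyset=S_{-1}\subset S_0\subset\dots\subset W$ by closed subanalytic sets such that each $M_k=S_k\setminus S_{k-1}$ is empty or a smooth $k$-manifold. Finitely many given compact subanalytic subsets can be made unions of strata, that is, of components of the $M_k$. Moreover, there is a constant $C_0$ with the following property. If $S_{k-1}\subset E\subset S_k$, then every $1$-Lipschitz field $E\to\mathbb B$ tangent to the strata extends to a $C_0$-Lipschitz field on $W$ tangent to the strata.*

The second is the finiteness principle of Fefferman and Shvartsman [8, Theorem 1.1].

**(F)** *Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If $F$ has an $L$-Lipschitz selection on every set of at most $2^n$ points, then it has a global $C_nL$-Lipschitz selection, where $C_n$ depends only on $n$.*

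We may assume $\bar f=0$. Put $m=n+1$ and apply (S) to
$$W=\operatorname{graph}(f|_K)\cup(K\times\{0\})\subset\mathbb R^m,\qquad S_n=W,$$
making both pieces unions of strata. Treating the graph together with the zero hyperplane is a familiar device from Lipschitz contact equivalence, cf. [18]. Set $M_m=\mathbb R^m\setminus W$. For $q\in M_k$ let $\Pi_q$ be the orthogonal projection onto $T_qM_k$, and let $\varrho(q)=\min\{1,\operatorname{dist}(q,S_{k-1})\}$.

Let $\mathcal V$ be the set of $1$-Lipschitz fields $V:\mathbb R^m\to\mathbb B$ which are tangent to the strata on $W$. The sets $\mathcal V(z)=\{V(z):V\in\mathcal V\}$ are compact, convex and symmetric. There is $C\ge1$ such that
$$\varrho(q)\,\Pi_q\mathbb B\subset C\,\mathcal V(q),\qquad \mathcal V(q)\subset\mathcal V(z)+\|q-z\|\mathbb B \qquad(q,z\in\mathbb R^m).\tag{2}$$
The second inclusion is clear. For the first, let $q\in M_k$ and $v\in\Pi_q\mathbb B$. If $k\le n$, apply (S) to the field equal to $0$ on $S_{k-1}$ and to $\varrho(q)v$ at $q$. Extend it to $\mathbb R^m$ by Kirszbraun's theorem, project its values onto the ball of radius $1+C_0\operatorname{diam}W$, and rescale. If $k=m$, use the field $\max\{0,\varrho(q)-\|z-q\|\}v$.

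Our first lemma constructs small maps which locally behave like the identity, up to tangent fields.

**Lemma 1.** *For every $\delta\in(0,1)$ there is $\omega>0$ such that for every $s\in(0,1]$ there is a $(1+\delta)$-Lipschitz map $P_s:\mathbb R^m\to s\mathbb B$ with*
$$P_s(z+v)-P_s(z)-v\in\frac{\|v\|}{\omega s}\mathcal V(z)+\delta\|v\|\mathbb B\qquad\text{whenever }\|v\|\le\omega s. \tag{3}$$

*Proof.* Let $T\ge12$ be large, and put $s_k=sT^{-2k-2}$ for $-1\le k\le n$. The constants in $O(\cdot)$ are independent of $s$ and $T$.

1) Let $q\in M_k$ and let $v\in T_qM_k$ be a unit vector. By (2), $\|(I-\Pi_{q'})v\|\le C\|q-q'\|/\varrho(q)$ for all $q'\in M_k$. Differentiating at $q'=q$ shows that the second fundamental form of $M_k$ at $q$ has norm at most $C/\varrho(q)$.

For $0\le k\le n$ let $U_k=\{z:\operatorname{dist}(z,S_{k-1})>s_{k-1}/2\}$. The *feet* of $z\in U_k$ are the elements of
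$$Q_k(z)=\{q\in M_k: z-q\perp T_qM_k,\ \|z-q\|<3Ts_k\}.$$
Since $3Ts_k=3s_{k-1}/T$, they satisfy
$$\varrho(q)\ge s_{k-1}/4,\qquad\|z-q\|/\varrho(q)\le12/T. \tag{4}$$
The shape operator $A_{z-q}$ of $M_k$ therefore has norm $O(1/T)$. For large $T$ the implicit function theorem continues each foot to a locally unique $C^1$ function $q(z)$, with
$$Dq=(I-A_{z-q})^{-1}\Pi_q=\Pi_q+O(1/T).$$
The feet are thus isolated points of the fibres of a fixed definable set. Hence their number is $O(1)$.

If $z_i\to z\in U_k$ and $q_i$ is a foot of $z_i$ with $\|z_i-q_i\|\le2Ts_k$, then every accumulation point of the $q_i$ lies in $M_k$ by (4), and is a foot of $z$. So near $z$ the continuations above account for all feet at distance at most $2Ts_k$.

2) Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Choose a smooth $\psi$ with $\psi(t)\ge\max\{t,1/2\}$ and $\psi(t)=t$ for $t\ge1$. For $q\in Q_k(z)$ put
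$$w_q^r(z)=\frac{\chi(\|z-q\|/r)}{\psi\big(\sum_{q'\in Q_k(z)}\chi(\|z-q'\|/r)\big)},\qquad w_q(z)=\frac1{\log T}\int_{s_k}^{Ts_k}w_q^r(z)\,\frac{dr}r.$$
By part 1), the functions
$$a_k(z)=\sum_{q\in Q_k(z)}w_q(z)\in[0,1],\qquad N_k(z)=\sum_{q\in Q_k(z)}w_q(z)(z-q)$$
are $C^1$ on $U_k$.

We have $\nabla w_q^r=O(1/r)$. This gradient vanishes unless $\|z-q\|\le2r$ and some foot $q'$ satisfies $r\le\|z-q'\|\le2r$. The latter values of $r$ form a set of measure $O(1)$ for $dr/r$. Consequently $\|z-q\|\,\|\nabla w_q\|=O(1/\log T)$, and
$$DN_k=\sum_qw_q(I-\Pi_q)+O(1/\log T),\qquad\|N_k\|\le2s_{k-1}/T,\qquad\nabla a_k=O(1/s_k). \tag{5}$$
If $z\in U_k$ and $\operatorname{dist}(z,S_k)\le s_k$, then a nearest point of $S_k$ is a foot, so $a_k(z)=1$.

3) Put $b_0=1$ and $b_{k+1}=b_k(1-a_k)$. By induction, $b_k$ is $C^1$ on $\mathbb R^m$, vanishes where $\operatorname{dist}(z,S_{k-1})\le s_{k-1}$, and satisfies $\nabla b_k=O(1/s_{k-1})$. Here products with $b_k$ are extended by zero, which is legitimate because the support of $b_k$ lies in $U_k$. Define
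$$P_s=\sum_{k=0}^nb_kN_k .$$
Then $\|P_s\|\le s$ for large $T$. From (5) and $\sum_{k\le n}b_ka_k+b_m=1$ we get
$$I-DP_s(z)=\sum_{k=0}^n\sum_{q\in Q_k(z)}b_kw_q\Pi_q+b_mI+O(1/\log T).$$
If $b_m(z)>0$, then $I=\Pi_z$ and $\varrho(z)\ge s_n$. Up to the error term, $I-DP_s(z)$ is therefore a convex combination of projections $\Pi_q$ with $\varrho(q)\ge s_n/4$ and $\|z-q\|/\varrho(q)\le12/T$. Fixing $T$ large and using (2), we obtain
$$\|DP_s\|\le1+\delta,\qquad (I-DP_s(z))\mathbb B\subset\frac{4C}{s_n}\mathcal V(z)+\frac\delta2\mathbb B.$$
Integrate along $[z,z+v]$ and use the second inclusion in (2). The left side of (3) then lies in
$$\frac{4C\|v\|}{s_n}\mathcal V(z)+\Big(\frac{4C\|v\|}{s_n}+\frac\delta2\Big)\|v\|\mathbb B.$$
This gives (3) with $\omega=\delta T^{-2m}/(8C)$. ∎

The second lemma solves our problem on finite sets. Let $\lambda\in(0,1)$ be rational, let $M$ be a positive integer, and put
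$$\delta=\lambda/M,\qquad h=\varepsilon^\lambda,\qquad k_\varepsilon(r)=\#\{k\in\{1,\dots,M\}:r\le\varepsilon^{k\delta}\},\qquad N=2^n.$$

**Lemma 2.** *There is $a_1>0$ such that for all small $\varepsilon$ and all $x_1,\dots,x_N\in K_\varepsilon$ there are $v_1,\dots,v_N\in\varepsilon^{a_1}\mathbb B$ which satisfy, with $r_{il}=\|x_i-x_l\|$,*
$$\nabla f(x_i)^\top v_i\ge(1-\delta)\varepsilon,\qquad\|v_i-v_l-\delta k_\varepsilon(r_{il})(x_i-x_l)\|\le2\delta r_{il}+h. \tag{6}$$

*Proof.* First let $x_i(\varepsilon)\in K_\varepsilon$ be definable curves, and take $v_i=\varepsilon x_i'(\varepsilon)$. Puiseux expansion gives $v_i\to0$ and $f(x_i(\varepsilon))=c_i\varepsilon+o(\varepsilon)$ with $c_i\ge1$. Differentiating the latter expansion yields the first inequality for small $\varepsilon$.

If $x_i-x_l$ is not identically zero, let $\alpha\ge0$ be its leading exponent, so that $v_i-v_l=\alpha(x_i-x_l)+o(r_{il})$. If $\alpha\le\lambda$, then $\delta k_\varepsilon(r_{il})\in[\alpha-\delta,\alpha]$ for small $\varepsilon$. If $\alpha>\lambda$, then $r_{il}=o(h)$. The second inequality follows in both cases.

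Now let $\mu(\varepsilon,x_1,\dots,x_N)$ be the infimum of $\max_i\|v_i\|$ subject to (6), capped at $1$, with $\inf\emptyset=\infty$. Let $\mu(\varepsilon)$ be its supremum over $K_\varepsilon^N$, or $0$ if $K_\varepsilon$ is empty. Both functions are definable. If $\mu(\varepsilon)$ had a positive limit at $0$, definable choice would give curves contradicting what we just proved. So $\mu(\varepsilon)\to0$, and Puiseux expansion gives $\mu(\varepsilon)<\varepsilon^{a_1}$ for some $a_1>0$ and all small $\varepsilon$. ∎

*Proof of Theorem 1.* Choose a rational $\lambda$ with $1/(1+\nu)<\lambda<\min\{\Lambda,1\}$. The integer $M\ge3$ will be fixed at the end, depending only on $n,\lambda,\Lambda$. Take $\omega$ from Lemma 1, and let $\varepsilon$ be so small that $\zeta:=\varepsilon^\delta/\omega\le\delta/(2N)$. Write $\operatorname{pr}$ for the projection onto the first $n$ coordinates. Equip $K_\varepsilon$ with the metric
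$$\mathsf d(x,x')=\delta\|x-x'\|+h\qquad(x\ne x').$$

1) For $V\in\mathcal V$ and $x\in K$ put $Y(x)=\operatorname{pr}V(x,f(x))$, and let $\mathcal Y$ be the set of these fields. By tangency, the last coordinate of $V(x,f(x))$ is $\nabla f(x)^\top Y(x)$, while that of $V(x,0)$ is $0$. As $V$ is $1$-Lipschitz, on $K_\varepsilon$ we have
$$|\nabla f^\top Y|\le2\varepsilon,\qquad\|Y\|\le1,\qquad\zeta\|Y(x)-Y(x')\|\le\mathsf d(x,x'). \tag{7}$$

2) Define
$$Z(x)=\delta\sum_{k=1}^M\operatorname{pr}P_{\varepsilon^{k\delta}}(x,0).$$
This map is $\lambda(1+\delta)$-Lipschitz, and $\|Z\|\le\varepsilon^\delta$. Let $r=\|x'-x\|$ and $k_0=k_\varepsilon(r)$, and consider the increment of $P_{\varepsilon^{k\delta}}$ from $(x,0)$ to $(x',0)$.

- If $k\le k_0-1$, then $r/(\omega\varepsilon^{k\delta})\le\zeta$, so (3) applies.
- If $k\ge k_0+2$, the increment has norm at most $2\varepsilon^{k\delta}\le2\varepsilon^\delta r\le\delta r$ for small $\varepsilon$.
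- For the at most two remaining indices its norm is at most $2r$.

Summing, and using $M\delta\le1$, we find
$$Z(x')-Z(x)-\delta k_0(x'-x)\in\zeta\operatorname{pr}\mathcal V(x,0)+6\delta r\,\mathbb B. \tag{8}$$

3) Put $a_2=\frac12\min\{a_1,\delta\}$, and for $x\in K_\varepsilon$ let
$$F(x)=\{u\in\varepsilon^{a_2}\mathbb B:\nabla f(x)^\top(Z(x)+u)\ge(1-2\delta)\varepsilon\}.$$
We check the hypothesis of (F). Take at most $N$ distinct points $x_i\in K_\varepsilon$, take $v_i$ from Lemma 2, and put $u_i=v_i-Z(x_i)$. Choose a rooted minimum spanning tree of these points. If $i$ has parent $l$, then (6), (8) and $2\zeta\varepsilon\le h$ give $Y_i\in\mathcal Y$ with
$$\|u_i-u_l-\zeta Y_i(x_i)\|\le8\delta r_{il}+2h\le8\,\mathsf d(x_i,x_l).$$
Let $\mathcal A(i)$ be the set of non-root vertices on the path from the root to $i$, endpoint included, and put
$$\tilde u_i=u_i-\zeta\sum_{e\in\mathcal A(i)}Y_e(x_i).$$
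By (6) and (7), $\tilde u_i\in F(x_i)$ for small $\varepsilon$. In particular $F$ has nonempty values. Also by (7), $\|\tilde u_i-\tilde u_l\|\le(N+8)\mathsf d(x_i,x_l)$ along each edge. In a minimum spanning tree, no edge of the path joining two points is longer than their distance. Hence $x_i\mapsto\tilde u_i$ is $N(N+8)$-Lipschitz for $\mathsf d$.

By (F), $F$ has a selection $u$ on $K_\varepsilon$ whose Lipschitz constant for $\mathsf d$ depends only on $n$.

4) Suppose a bounded map $y:K_\varepsilon\to\mathbb R^n$ satisfies $\|y(x)-y(x')\|\le A\|x-x'\|+B$. Then the coordinatewise formula
$$\hat y_i(x)=\inf_{x'\in K_\varepsilon}\big(y_i(x')+A\|x-x'\|\big)$$
defines a $\sqrt nA$-Lipschitz map on $\mathbb R^n$ with $\|\hat y-y\|\le\sqrt nB$ on $K_\varepsilon$. (If $K_\varepsilon$ is empty there is nothing to prove.)

Apply this to $u$ and project onto $\varepsilon^{a_2}\mathbb B$. We obtain a $C_1\delta$-Lipschitz map $\hat u$ with $\|\hat u-u\|\le C_1h$ on $K_\varepsilon$, where $C_1$ depends only on $n$. Thus
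$$\nabla f^\top(Z+\hat u)\ge(1-2\delta)\varepsilon-C_1h\|\nabla f\|\qquad\text{on }K_\varepsilon. \tag{9}$$

5) It remains to absorb the last term. Let $L>0$ be a Hölder constant of $g=\nabla f$ on $K$. Since $Lr^\nu\le Lh^{\nu-1}r+Lh^\nu$, part 4) gives a $\sqrt nLh^{\nu-1}$-Lipschitz map $\hat g$ with $\|\hat g-g\|\le\sqrt nLh^\nu$ on $K_\varepsilon$. Put $H=\sqrt nLh^\nu/\delta$ and
$$G=C_1h\,\hat g/\max\{H,\|\hat g\|\}.$$
This is $C_1h$ times the projection of $\hat g/H$ onto $\mathbb B$. So $G$ is $C_1\delta$-Lipschitz, $\|G\|\le C_1h$, and $g^\top G\ge C_1h(\|g\|-3H)$ on $K_\varepsilon$. Moreover $hH=O(\varepsilon^{\lambda(1+\nu)})=o(\varepsilon)$. By (9), for small $\varepsilon$ the field
$$X=(Z+\hat u+G)/(1-3\delta)$$
satisfies $\nabla f^\top X\ge\varepsilon$ on $K_\varepsilon$ and $\|X\|\le\varepsilon^{a_2/2}$. Its Lipschitz constant is at most $(\lambda(1+\delta)+2C_1\delta)/(1-3\delta)$, which is at most $\Lambda$ for large $M$. ∎

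## 3 Linesearch without memory

Write $\Omega=\{x:f(x)\le f(x^1)\}$, and
$$g^j=\nabla f(x^j),\qquad\phi_j=\angle(d^j,-g^j),\qquad\ell_j=\|x^{j+1}-x^j\|,\qquad\Delta_j=f(x^j)-f(x^{j+1}).$$

**Definition 2.** Fix $c\in(0,1)$. The directions $d^j$ are *admissible* if $d^1$ is a descent direction and, for each $j\ge2$, either $\cos\phi_j\ge c$ or
$$d^j=-g^j+\beta_jd^{j-1},\qquad\beta_j\ge0,\qquad\beta_j\,(g^j-g^{j-1})^\top d^{j-1}\le\|g^j\|^2. \tag{10}$$

Equality in the last condition is the Dai–Yuan formula [5]. The nonnegative hybrid rule of [6] is also covered.

We allow the Armijo constant to depend on the angle. Let $\gamma:(0,1]\to(0,1)$ be nonincreasing, possibly constant, and put
$$\gamma_*=\lim_{s\downarrow0}\gamma(s).$$

**Algorithm 1** (Backtracking along admissible directions). Parameters: $c$, $\gamma(\cdot)$, $\tau>0$, $0<\underline\theta<\overline\theta<1$.

1. **Start.** Choose $x^1$ and set $j=1$.
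2. **Direction.** Stop if $g^j=0$. Otherwise choose $d^j$ as in Definition 2.
3. **First trial.** Choose $t\ge\tau\|g^j\|/\|d^j\|$.
4. **Test.** While
$$\rho_j(t):=\frac{f(x^j)-f(x^j+td^j)}{-t\,g^{j\top}d^j}<\gamma(\cos\phi_j),$$
replace $t$ by a number in $[\underline\theta t,\overline\theta t]$. Then set $t_j=t$ and $x^{j+1}=x^j+t_jd^j$, increase $j$, and return to step 2.

We use the normalized directions and the slope ratios
$$p^j=\frac{d^j}{-g^{j\top}d^j},\qquad r_j=\frac{(g^{j+1})^\top d^j}{g^{j\top}d^j}.$$
Then
$$\cos\phi_j=\frac1{\|g^j\|\|p^j\|},\qquad\ell_j=\frac{\|p^j\|\Delta_j}{\rho_j(t_j)}. \tag{11}$$

Identity (12) below is essentially that of Dai and Yuan [5, 6]. Inequality (13) is a Fejér property of the kind known from relaxation methods for linear inequalities [11].

**Lemma 3.** *Suppose $d^{j-1}$ is a descent direction, $g^j\ne0$, and (10) holds. Then $d^j$ is a descent direction, the number $\kappa=\beta_j(g^{j-1})^\top d^{j-1}/g^{j\top}d^j$ lies in $[0,1]$, and*
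$$\|p^j\|^2=\kappa^2\|p^{j-1}\|^2+\frac{1-\kappa^2r_{j-1}^2}{\|g^j\|^2}. \tag{12}$$
*Moreover, with $A=1$,*
$$\|p^j-z\|\le\max\{\|z\|,\|p^{j-1}-z\|\}\qquad\text{whenever }-g^{j\top}z\ge A. \tag{13}$$
*If $r_{j-1}\le\sigma$ for some $\sigma\in[0,1)$, then (13) holds with $A=(1+\sigma)/2$.*

*Proof.* By (10), $-g^{j\top}d^j=\|g^j\|^2-\beta_jg^{j\top}d^{j-1}\ge-\beta_j(g^{j-1})^\top d^{j-1}$. This gives descent and $0\le\kappa\le1$, the case $\beta_j=0$ being trivial. With $\mu=-1/g^{j\top}d^j>0$ we have
$$p^j=\kappa p^{j-1}-\mu g^j,\qquad1=\kappa r_{j-1}+\mu\|g^j\|^2.$$
Hence, for every $z$,
$$\|p^j-z\|^2-\|\kappa p^{j-1}-z\|^2=\mu\,(1+\kappa r_{j-1}+2g^{j\top}z).$$
Taking $z=0$ gives (12). We always have $\kappa r_{j-1}<1$, and $\kappa r_{j-1}\le\sigma$ in the second case. So the right side is nonpositive when $-g^{j\top}z\ge A$. Convexity of $\kappa\mapsto\|\kappa p^{j-1}-z\|$ gives (13). ∎

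Since $\rho_j(t)\to1$ as $t\downarrow0$, each linesearch terminates.

Call an index $j$ *$c'$-oriented* if $c'\|g^j\|\|p^j\|\le1$. We isolate the following property of a sequence of vectors $p^j$.

**P$(c',A)$.** Every index $j\ge2$ which is not $c'$-oriented satisfies (13) and $\|p^j\|\le\|p^{j-1}\|+1/\|g^j\|$.

By Lemma 3, normalized admissible directions satisfy P$(c',1)$ for all $c'\in(0,c]$.

**Lemma 4.** *If* P$(c',A)$ *holds for some $c',A>0$ and $x^j\to\bar x$ with $\nabla f(\bar x)\ne0$, then $p^j$ is bounded.*

*Proof.* Take $z=-2A\nabla f(\bar x)/\|\nabla f(\bar x)\|^2$. For large $j$, either $\|p^j\|\le1/(c'\|g^j\|)$, which is bounded, or (13) applies to this $z$. By induction $\|p^j-z\|$ is bounded. ∎

The central estimate applies (13) with a moving point $z$ supplied by Theorem 1.

**Proposition 1.** *Let $f,K,\nu$ be as in Theorem 1. Let $x^j\in K$ be an infinite sequence with $g^j\neq0$ and $\Delta_j>0$, and put $e_j=f(x^j)-\lim_if(x^i)$. Let the vectors $p^j$ satisfy* P$(c',A)$ *with $0<c'<1$ and $A>0$. Suppose there are $\gamma_0>0$ and $\Gamma>A/(1+\nu)$ such that*
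$$\gamma_0\ell_j\le\|p^j\|\Delta_j\ \text{ for all }j,\qquad\Gamma\ell_j\le\|p^j\|\Delta_j\ \text{ if $j$ is not $c'$-oriented}. \tag{14}$$
*Then there is $b\in(0,1)$ with $\|p^j\|=O(e_j^{-b})$ and $\sum_{i\ge j}\ell_i=O(e_j^{1-b})$.*

*Proof.* 1) Choose $\Lambda>1/(1+\nu)$ and $\vartheta\in(1,2]$ so close to $1/(1+\nu)$ and $1$ that
$$b_0:=\frac{A\Lambda(\vartheta-1)}{\Gamma\log\vartheta}<1.$$
Let $\varepsilon_i=\vartheta^{-i}$ and $I_i=\{j:\varepsilon_i<e_j\le\vartheta\varepsilon_i\}$. Each $I_i$ is a finite, possibly empty, interval of integers. For large $i$ take the field $X$ of Theorem 1 with $\bar f=\lim f(x^j)$ and $\varepsilon=\varepsilon_i$. For $j\in I_i$ put
$$z^j=-AX(x^j)/\varepsilon_i,\qquad R_i=\max\{A,1/c'\}\,\varepsilon_i^{a-1}.$$
Theorem 1 gives $\|g^j\|\ge\varepsilon_i^{1-a}$ on $I_i$, and therefore
$$-g^{j\top}z^j\ge A,\qquad\|z^j\|\le R_i,\qquad1/(c'\|g^j\|)\le R_i.$$

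2) For $j\in I_i$ let $E_j=R_i+\max\{3R_i,\|p^j-z^j\|\}$. Then $\|p^j\|\le E_j\le\|p^j\|+4R_i$. We claim that
$$E_{j+1}\le E_j\Big(1+\frac{A\Lambda\Delta_j}{\Gamma\varepsilon_i}\Big)\qquad\text{if }j,j+1\in I_i. \tag{15}$$
If $j$ or $j+1$ is $c'$-oriented, then $\|p^{j+1}\|\le2R_i$, so $E_{j+1}=4R_i\le E_j$. Otherwise (13) and the Lipschitz bound on $X$ give
$$\|p^{j+1}-z^{j+1}\|\le\max\{R_i,\ \|p^j-z^j\|+A\Lambda\ell_j/\varepsilon_i\},$$
while $\ell_j\le E_j\Delta_j/\Gamma$ by (14). This proves (15).

The numbers $\Delta_j$ occurring in (15) sum to at most $(\vartheta-1)\varepsilon_i$. So $E_j$ grows within $I_i$ by a factor of at most $\vartheta^{b_0}$, however many steps $I_i$ contains.

3) Let $\pi_i=\max\{\|p^j\|:e_j>\varepsilon_i\}$. For large $i$, the first index $j$ of $I_i$ satisfies $\|p^j\|\le\pi_{i-1}+R_i$. Therefore
$$\pi_i\le\vartheta^{b_0}(\pi_{i-1}+5R_i),$$
and this also holds if $I_i$ is empty. As $R_i=O(\vartheta^{i(1-a)})$, we get $\pi_i=O(\vartheta^{ib})$ for any $b$ with $\max\{b_0,1-a\}<b<1$. Thus $\|p^j\|=O(e_j^{-b})$.

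By concavity, $(1-b)e_j^{-b}\Delta_j\le e_j^{1-b}-e_{j+1}^{1-b}$. Summing the first inequality in (14) finishes the proof. ∎

For $j\ge2$ put $\kappa_j=0$ if $\cos\phi_j\ge c$, and otherwise let $\kappa_j$ be the number $\kappa$ of Lemma 3. The Dai–Yuan formula corresponds to $\kappa=1$.

**Theorem 2.** *Let $f$ be of class $C^1$, let $\Omega$ be bounded, and consider a run of Algorithm 1. Assume one of the following.*

*(a) The function $f$ is subanalytic, $\nabla f$ is $\nu$-Hölder on $\Omega$ with $0<\nu\le1$, and $\gamma_*>1/(1+\nu)$.*

*(b) The function $f$ satisfies the KL condition, and there are an integer $J\ge1$ and $\bar\kappa<1$ with $\kappa_{j+1}\cdots\kappa_{j+J}\le\bar\kappa$ for all $j$.*

*Then either the run stops at a critical point, or $\sum_j\|x^{j+1}-x^j\|<\infty$ and $x^j$ converges to a critical point of $f$.*

*Proof.* Assume the run is infinite.

1) In case (a), choose $\Gamma\in(1/(1+\nu),\gamma_*)$ and $c'\le c$ such that $\gamma(s)\ge\Gamma$ for $s<c'$. By (11), condition (14) holds with $\gamma_0=\gamma(1)$. Proposition 1 with $K=\Omega$ and $A=1$ gives finite length.

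2) In case (b), $f$ is constant on the compact set of accumulation points. The uniform version of (1) gives $1/\|g^j\|\le\varphi'(e_j)$ for large $j$, and $\varphi'(e_j)$ is nondecreasing in $j$. By (11) and (12), $\|p^j\|\le\kappa_j\|p^{j-1}\|+1/(c\|g^j\|)$. So for large $j$,
$$\|p^{j+J}\|\le\bar\kappa\|p^j\|+(J/c)\,\varphi'(e_{j+J}).$$
It follows that $\|p^j\|/\varphi'(e_j)$ is bounded. By (11) and concavity, $\ell_j=O(\varphi(e_j)-\varphi(e_{j+1}))$, and the length is again finite.

3) In both cases $x^j\to\bar x$ and $\ell_j\to0$. Suppose $\nabla f(\bar x)\ne0$. By Lemma 4, $p^j$ is bounded. Then $\cos\phi_j$ is bounded away from $0$, and $\sup_j\gamma(\cos\phi_j)<1$. The mean value theorem gives
$$|\rho_j(t)-1|\le\|p^j\|\sup\{\|\nabla f(y)-g^j\|:\|y-x^j\|\le t\|d^j\|\}.$$
Since $\nabla f$ is uniformly continuous on bounded sets, there is $\ell_*>0$ such that every trial step of length at most $\ell_*$ is accepted. Hence
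$$\ell_j\ge\min\{\text{length of the first trial step},\ \underline\theta\ell_*\}. \tag{16}$$
The first trial step has length at least $\tau\|g^j\|$. This contradicts $\ell_j\to0$. ∎

*Remark 1.* Case (b) with constant $\gamma$ and all $\kappa_j=0$ is [13, Theorem 1]. For analytic $f$, case (a) needs only $\gamma_*>1/2$, and the Armijo constant may stay arbitrarily small whenever $\cos\phi_j\ge c$. If $\gamma_*=1$, as for $\gamma(s)=\max\{10^{-4},1-s/c\}$, then case (a) covers every subanalytic $C^1$ function with bounded $\Omega$, without knowledge of $\nu$.

## 4 Memorizing the steplength

Let $\tau_j=\ell_j/\|g^j\|$ be the accepted steplength after rescaling $d^j$ to norm $\|g^j\|$, and put $\tau_0=\tau$.

**Algorithm 2** (Memorized steplength). Proceed as in Algorithm 1, but in step 3 require only
$$t\ge\min\{\tau,\tau_{j-1}\}\,\|g^j\|/\|d^j\|.$$

**Theorem 3.** *Theorem 2 holds for Algorithm 2 under the same hypotheses.*

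*Proof.* The preceding proof does not use step 3 up to and including (16). If $\nabla f(\bar x)\ne0$, then (16) gives
$$\tau_j\ge\min\{\tau,\ \tau_{j-1},\ \underline\theta\ell_*/\sup_i\|g^i\|\}.$$
By induction $\tau_j$ is bounded away from $0$. This contradicts $\tau_j\|g^j\|=\ell_j\to0$. ∎

Algorithm 2 of [13] is a special case, so the $C^{1,1}$ hypothesis of [13, Theorem 2] can be weakened to $C^1$.

## 5 Conjugate gradient methods with Wolfe steps

An Armijo constant above $1/2$ rejects the exact minimizer of a quadratic along the search line. A curvature condition permits smaller constants.

**Theorem 4.** *Let $f$ be subanalytic and of class $C^1$, let $\Omega$ be bounded, and let $\nabla f$ be $\nu$-Hölder on $\Omega$, where $0<\nu\le1$. Let $0\le\sigma<1$, and let $x^{j+1}=x^j+t_jd^j$ be an infinite sequence with $t_j>0$ and $g^j\ne0$. Assume one of the following.*

*(i) (Dai–Yuan type.) The directions are admissible, $\rho_j(t_j)\ge\gamma(\cos\phi_j)$, $r_j\le\sigma$, and*
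$$\gamma_*>\frac{1+\sigma}{2(1+\nu)}.$$

*(ii) (Fletcher–Reeves.) The directions are $d^1=-g^1$ and $d^j=-g^j+\frac{\|g^j\|^2}{\|g^{j-1}\|^2}d^{j-1}$. The steps satisfy $\rho_j(t_j)\ge\gamma$ and $0\le\sigma'\le r_j\le\sigma$, with constants such that*
$$\gamma>\frac{1+\sigma}{2(1+\nu)}\cdot\frac{1-\sigma'}{1-\sigma}.$$

*Then the sequence has finite length and converges to a critical point $\bar x$. Moreover $\|x^j-\bar x\|=O(j^{-\alpha})$ for some $\alpha>0$.*

*Proof.* 1) In case (i), Lemma 3 gives P$(c',(1+\sigma)/2)$ for all $c'\in(0,c]$. Proposition 1 applies as in the proof of Theorem 2.

2) In case (ii) we normalize differently and put $p^j=d^j/\|g^j\|^2$, so that $p^j=p^{j-1}-g^j/\|g^j\|^2$. The numbers $h_j=-g^{j\top}p^j$ satisfy $h_1=1$ and $h_{j+1}=1+r_jh_j$. Hence $1\le h_j\le1/(1-\sigma)$ and $\liminf h_j\ge1/(1-\sigma')$. The identity
$$\|p^j-z\|^2-\|p^{j-1}-z\|^2=(2h_j-1+2g^{j\top}z)/\|g^j\|^2$$
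gives P$(c',A)$ for any $c'$, with $A=(1+\sigma)/(2-2\sigma)$. Also $\gamma h_j\ell_j\le\|p^j\|\Delta_j$. So Proposition 1 applies to a tail of the sequence, with $\Gamma$ slightly below $\gamma/(1-\sigma')$.

3) In both cases the length is finite, and with a Hölder constant $L$,
$$1-\sigma\le(g^{j+1}-g^j)^\top p^j\le L\ell_j^\nu\|p^j\|. \tag{17}$$
Thus $\|p^j\|\to\infty$, and $\bar x$ is critical by Lemma 4.

We may take $b>1/2$ in Proposition 1, so that $\xi=b(1+1/\nu)>1$. By (14) and (17), $\Delta_j\ge c_1e_j^{\xi}$ for some $c_1>0$. Convexity gives $e_{j+1}^{1-\xi}-e_j^{1-\xi}\ge(\xi-1)c_1$, and hence $e_j=O(j^{-1/(\xi-1)})$. The rate follows from $\|x^j-\bar x\|=O(e_j^{1-b})$. ∎

*Remark 2.* The required steps exist whenever the Armijo constants do not exceed $\sigma$. Indeed, the first $t$ at which the slope ratio falls to $\sigma$ satisfies $\rho_j(t)>\sigma$. For analytic $f$ with bounded $\Omega$, case (i) therefore covers the unmodified Dai–Yuan method with ordinary Wolfe constants $(1+\sigma)/4<\gamma<\sigma$. Examples are $(\gamma,\sigma)=(0.36,0.4)$ and $(0.49,0.9)$. Case (ii) covers, for instance, $(\gamma,\sigma',\sigma)=(0.48,0.4,0.5)$.

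## 6 Sharpness of the thresholds

We show that the angle condition can fail within the range of our theorems, and that finite length can fail outside it.

**Theorem 5.** *Let $0<\gamma<\bar w<1$. There are a strongly convex quadratic on $\mathbb R^2$ and a run of the Dai–Yuan recursion, started from a suitable descent direction, such that*
$$\gamma\le\rho_j(t_j)\le\bar w,\qquad r_j\le2\bar w-1,\qquad\cos\phi_j\to0.$$
*If $\bar w>2\gamma$, one can also arrange $\sum_j\ell_j=\infty$.*

*Proof.* 1) Choose a smooth $\pi$-periodic function $w:\mathbb R\to[\gamma,\bar w]$ with $w(0)=\bar w$ and $w=\gamma$ outside a small neighborhood of $\pi\mathbb Z$. For $B>1$ put $u(\alpha)=(\sin^2\alpha+B^{-1}\cos^2\alpha)^{1/2}$ and
$$I_1=\int_{-\pi/2}^{\pi/2}wu\,d\alpha,\qquad I_2=\int_{-\pi/2}^{\pi/2}\frac w{Bu^3}\,d\alpha.$$
As $B\to\infty$, $I_1$ tends to $\int w|\sin\alpha|\,d\alpha$, which can be made arbitrarily close to $2\gamma$. The substitution $\alpha=s/\sqrt B$ and Fatou's lemma give
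$$\liminf I_2\ge\bar w\int_{\mathbb R}(1+s^2)^{-3/2}ds=2\bar w.$$
Fix $w$ and $B$ so that $I_2>I_1$, and so that $I_2>2I_1$ if $\bar w>2\gamma$.

2) Let $f(x)=\frac12x^\top Qx$ with $Q=\operatorname{diag}(1,B)$. Write $Q^{1/2}x=Re$, where $R>0$, $e=(\cos\alpha,\sin\alpha)$ and $e^\perp=(-\sin\alpha,\cos\alpha)$. A normalized direction at $x$ has the form
$$Q^{1/2}p=(-e+m\,e^\perp)/R,\qquad m\in\mathbb R.$$
Put $\lambda=2(1-w(\alpha))$ and take the step
$$x_+=x+\frac{\lambda R^2}{1+m^2}\,p.$$
Its acceptance ratio is $w=w(\alpha)$ and its slope ratio is $1-\lambda=2w-1$. The Dai–Yuan update is $p_+=p-\lambda g_+/\|g_+\|^2$, where $\|g_+\|^2=BR_+^2u(\alpha_+)^2$.

Set $J=R\|p\|$. Direct computation and (12) give
$$\tan(\alpha_+-\alpha)=\frac{\lambda m}{1+m^2-\lambda},\qquad\frac{R_+^2}{R^2}=1-\frac{2w\lambda}{1+m^2},$$
$$J_+^2-J^2=2w\lambda\Big(\frac1{Bu(\alpha_+)^2}-\frac{J^2}{1+m^2}\Big).$$
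Also $J=|m|u(\alpha)+O(1)$. Since $m=\det(Q^{1/2}x,Q^{1/2}p)$, we have $m_+=m+O(1)$. So a positive $m$ stays positive as long as $J$ stays large.

3) For large positive $m$, the increment $\Delta\alpha=\alpha_+-\alpha$ is positive and of exact order $1/J$. The formulas above yield
$$J_+-J=\Big(\frac w{Bu^3}-wu+O(1/J)\Big)\Delta\alpha,\qquad\log\frac R{R_+}=\frac{wu+O(1/J)}J\,\Delta\alpha.$$
During a half-turn of $\alpha$, the quantity $J$ therefore varies by $O(1)$. The sums of these increments are Riemann sums with mesh $O(1/J)$. Over a half-turn, $J$ increases by $I_2-I_1+O(1/J)$, and $\log R$ decreases by $(I_1+O(1/J))/J$.

Start with $m$ sufficiently large. By induction, the values at the beginning of the $k$-th half-turn satisfy
$$J_{(k)}\sim(I_2-I_1)k,\qquad R_{(k)}=k^{-I_1/(I_2-I_1)+o(1)}.$$
Since $\|g\|\ge R$, we get $\cos\phi\le1/J\to0$. The $k$-th half-turn has length at least $R_{(k)}/\sqrt B$, and these numbers are not summable when $I_2>2I_1$. ∎

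For $0<\gamma<(1+\sigma)/4$, take $\bar w=(1+\sigma)/2$. Theorem 5 then gives a run of infinite length which satisfies the step conditions of Theorem 4(i).

The runs also arise from Algorithm 1 with constant $\gamma$ when $\underline\theta<(1-\bar w)/(1-\gamma)$. Indeed, $\rho_j(t)=1-(1-\rho_j(t_j))t/t_j$ on a quadratic, so all trials $t_j\underline\theta^{-k}$ with $k\ge1$ are rejected. If $\gamma<1/2$, we may take $\bar w\in(2\gamma,1)$ and obtain infinite length. Thus, for $\nu=1$, the thresholds in Theorem 2(a) and Theorem 4(i) cannot be lowered.

If $\gamma>1/2$, the same runs are covered by Theorem 2(a), although $\Delta_j/(\|g^j\|\ell_j)\le\cos\phi_j\to0$. They violate the strong descent condition on which [1] and [13] rest.

*Remark 3.* The sharpness concerns finite length. The iterates in Theorem 5 still converge, and we do not determine the threshold for convergence alone. We also do not claim that the KL condition can replace subanalyticity in Theorem 2(a).

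## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.
2. M. Ahookhosh, S. Ghaderi, A. Kabgani, M. Rahimi. Minimizing smooth Kurdyka-Łojasiewicz functions via generalized descent methods: convergence rate and complexity. arXiv:2511.10414, 2025.
3. M. Al-Baali. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.*, 5:121–124, 1985.
4. H. Attouch, J. Bolte, B.F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.
5. Y.H. Dai, Y. Yuan. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.*, 10:177–182, 1999.
6. Y.H. Dai, Y. Yuan. An efficient hybrid conjugate gradient method for unconstrained optimization. *Ann. Oper. Res.*, 103:33–47, 2001.
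7. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.
8. C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 28:1641–1705, 2018.
9. W.W. Hager, H. Zhang. A survey of nonlinear conjugate gradient methods. *Pac. J. Optim.*, 2:35–58, 2006.
10. T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 243, 1985.
11. T.S. Motzkin, I.J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.*, 6:393–404, 1954.
12. D. Noll. Convergence of non-smooth descent methods using the Kurdyka-Łojasiewicz inequality. *J. Optim. Theory Appl.*, 160:553–572, 2014.
13. D. Noll, A. Rondepierre. Convergence of linesearch and trust-region methods using the Kurdyka-Łojasiewicz inequality. In *Computational and Analytical Mathematics*, Springer Proc. Math. Stat. 50, pages 593–611, 2013.
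14. A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier*, 38(4):189–213, 1988.
15. A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, 27:661–696, 1994.
16. M.J.D. Powell. Restart procedures for the conjugate gradient method. *Math. Program.*, 12:241–254, 1977.
17. Y. Qian, T. Tao, S. Pan, H. Qi. GLL-type nonmonotone descent methods revisited under Kurdyka-Łojasiewicz property. arXiv:2504.11385, 2025.
18. M.A.S. Ruas, G. Valette. $C^0$ and bi-Lipschitz $\mathcal K$-equivalence of mappings. *Math. Z.*, 269:293–308, 2011.
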